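# Asymptotically Optimal Linear AllReduce on Rings with Shifted-Exponential Delays and Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random delays leave the workers in Ring AllReduce idle for much of the operation. We determine how much of this time another algorithm on the same ring can recover. Each of $N$ workers holds a tensor of $m$ packets, with $m$ of order $N$. A transmission takes a common constant time plus an exponential time whose rate depends on the sender. The rates come from a fixed finite set, and a positive fraction of the workers has the slowest rate. We find the minimum completion time, up to $o(N)$, over all linear algorithms that compute the sum exactly, including those that code across packets and adapt to past delays. For unit exponential delays on a unidirectional ring, it is $(\sqrt m+\sqrt N)^2$ if $m\le N$ and $2(m+N)$ if $m\ge N$. Adding independent links in the opposite direction halves the optimum. With stragglers, the optimum does not depend on their positions. The lower bound rests on a deterministic inequality that interpolates between the bandwidth bound and the cut-set bound. Over the reals or a large finite field, it is attained by a ring algorithm whose chunks are placed unevenly and, when necessary, coded.

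## I. Introduction

In data-parallel training, workers repeatedly add their gradient tensors and distribute the result, an operation called *AllReduce*. The Ring AllReduce algorithm does this by circulating $N$ chunks among $N$ workers. With equal, constant delays it keeps every link busy.

Fazel, Burchard, and Liebeherr [1] showed that random delays change this picture. With identically distributed exponential delays, a worker is idle about half of the time, and stragglers lower the throughput further. These findings concern one algorithm. Another algorithm could use the idle periods to send redundant or coded packets, react to delays as they occur, or move work away from stragglers. How much time can such measures save?

In this paper we answer the question to leading order for all exact linear algorithms. We allow a tensor of $m$ packets for any $m$ of order $N$, and a ring with links in $d=1$ or $d=2$ directions. A packet sent by Worker$_i$ takes time $c+\mathrm{Exp}(\mu_i)$. This covers the exponential and shifted-exponential models of [1], as well as its straggler model when the stragglers form a positive fraction of the workers. Under Assumption A in Sec. IV, the optimal completion time is $T^\ast/d+o(N)$ in probability, where

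$$
T^\ast=\min_{0<z<\min_i\mu_i}\Big\{m\tau(z)+\max\{m\tau(z),\,L(z)\}\Big\} \tag{1}
$$

and

$$
\tau(z)=c+\frac1z,\qquad W_i(z)=c+\frac1{\mu_i-z},\qquad L(z)=\sum_{i=1}^N W_i(z).
$$

One can read $\tau$ as the spacing between packets in a steady stream, and $L$ as the time that a packet of the stream needs for one lap.

The main contribution is the lower bound. The standard argument for coded communication observes that one tensor must travel around the ring. For $d=1$ this gives the broadcast time $\min_z\{m\tau+L\}$. For $m\ge N$, the broadcast time is strictly below $T^\ast$ unless $m=N$ and all workers are identical. Counting packets does not close the gap, because it ignores waiting.

We show instead that every linear algorithm on a unidirectional ring contains $r\ge m$ disjoint token trajectories with at least $Nm+(N-2)r$ hops in total, taking one symbol per packet. A similar statement holds for two directions. Thus, whatever its code and schedule, the algorithm must move tokens as a closed queueing network would. The proof counts degrees in a polynomial transfer matrix.

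One consequence concerns the steady-state estimate of the completion time that [1] obtains from mean value analysis. In our setting, this estimate is asymptotically the best time that any linear algorithm can achieve on the unidirectional ring, wherever the stragglers are placed.

Sec. II discusses earlier work. Sec. III defines the model and proves the structural inequality. Sec. IV derives the lower bound and the matching algorithm. Sec. V gives a partial extension to nonlinear algorithms, and Sec. VI concludes.

## II. Background and Related Work

### A. Ring AllReduce with Random Delays

Ring AllReduce splits each tensor into $N$ chunks. In the *Scatter-Reduce* phase, a partial sum of each chunk makes $N-1$ hops and collects all contributions. In the *All-Gather* phase, the completed sum makes another $N-1$ hops. Patarasuk and Yuan [2] showed that this data volume is minimal when tensor entries are reduced separately.

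The analysis in [1] represents the chunks as tokens in a cyclic queueing network. With $\theta^\ast(k)$ denoting the throughput of the network with $k$ tokens, it estimates the completion time by $2(N-1)/\theta^\ast(N)$. It also studies fluctuations through a coupling with TASEP. It does not give bounds for other algorithms.

### B. Lower Bounds for AllReduce

The closest lower bounds concern deterministic links. Yang [3] characterizes the optimal bandwidth on symmetric-duplex networks when slices of the tensor do not interact, and separately examines constant link delays and coding across slices. Chen et al. [4] treat workers with reduced bandwidth. Zhou and Sun [5] allow arbitrary coding and prove a cut-set bound, which leaves a factor of almost two on large rings. These bounds do not capture the waiting caused by random delays.

Munim and Ramamoorthy [6] use Vandermonde codes on a ring to approximate the sum arbitrarily well with only $m+N-2$ packets per link, at the price of unbounded condition numbers. Their result shows that the requirement of an exact sum cannot be dropped from our Proposition 1.

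Our proofs use several established ideas. The view of innovative packets on a line network as customers in tandem queues appears in Dikaliotis et al. [7]; Lemma 1 is a version of it. Transfer matrices for network codes are due to Koetter and Médard [8]. Lemma 2 uses Forney's minimal bases [9], and its degree count is related to the index-sum relation for rational matrices [10]. To our knowledge, Proposition 1 for routes of more than one segment, and the resulting optimum in Eq. (1), are new.

## III. Modeling General AllReduce Algorithms on a Ring

### A. Short Review of Tandem Queues

Let $I=(i_1,\ldots,i_n)$ be a sequence of workers. Take independent service times $S_{\ell,j}\sim c+\mathrm{Exp}(\mu_{i_j})$ and define

$$
D_{\ell,j}=\max\{D_{\ell-1,j},D_{\ell,j-1}\}+S_{\ell,j},\qquad D_{0,j}=D_{\ell,0}=0. \tag{2}
$$

Then $G(k,I):=D_{k,n}$ is the time needed to pass $k$ customers through the queues of $I$. It equals the largest sum of service times along a monotone lattice path from $(1,1)$ to $(k,n)$. In particular, the constant $c$ contributes exactly $c(k+n-1)$. For $c=0$ we use three classical results.

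- **Equilibrium** [11, Sec. 2.2]. Suppose the queues are fed by a Poisson stream of rate $z<\min_j\mu_{i_j}$. In equilibrium, the sojourn times of a customer are independent and exponential with rates $\mu_{i_j}-z$.
- **Interchangeability** (Weber [12]). The distribution of $G(k,I)$ does not depend on the order of $I$.
- **Limit shape** (Rost [13]). If all rates equal $\mu$, $k/N\to\alpha>0$, and $n/N\to\beta>0$, then $G(k,I)/N\to(\sqrt\alpha+\sqrt\beta)^2/\mu$ in probability.

### B. Model of an AllReduce Algorithm

There are $N\ge3$ workers, indexed modulo $N$. Worker$_i$ has a clockwise link to Worker$_{i+1}$. If $d=2$, it also has a counterclockwise link to Worker$_{i-1}$, which it can use at the same time. A packet holds $B\ge1$ symbols of a field $\mathbb F$, and Worker$_i$ holds a tensor $x_i\in\mathbb F^{mB}$.

Each link carries one packet at a time, without preemption. When Worker$_i$ starts a packet, its delay is drawn independently from $c+\mathrm{Exp}(\mu_i)$. Storage is unlimited, and there is no further charge for computation.

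An algorithm decides when to start packets. Its decisions may depend on random bits and on all past start and arrival times in the ring, but not on the tensors. We call the packets that arrive by the completion time $T$, together with their start and arrival times, the *schedule*.

Given the schedule and the random bits, each packet is a function of the sender's tensor and of the packets that the sender has received when it starts. The output of a worker is a function of its tensor and its received packets, and must equal $\sum_i x_i$ for all inputs. The algorithm is *linear* if all these functions are linear over $\mathbb F$. Their coefficients may depend on the entire schedule.

Over $\mathbb R$, lower bounds for linear algorithms also hold for differentiable ones, since the derivatives at any fixed input form a correct linear algorithm with the same schedule.

A *route* $I$ is a sequence of fewer than $N$ consecutive links in one direction. We identify it with its sequence of senders. A *chain along $I$* consists of one packet on each link of $I$, where each packet starts no earlier than the preceding one arrives. The *capacity* $C(I)$ is the smallest size of a set of packets that meets every chain along $I$ in the schedule.

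Our first lemma states that adaptive scheduling cannot build up capacity faster than a tandem of queues.

**Lemma 1.** *For every algorithm, every fixed route $I$, every integer $k\ge1$, and every $t$,*

$$
\Pr\big(C(I)\ge k,\ T\le t\big)\le\Pr\big(G(k,I)\le t\big).
$$

*Proof.* Number the links $1,\ldots,n$. Call a packet that starts on link $j$ at time $s$ *useful* if $Z_{j-1}(s)>Z_j(s)$. Here $Z_j(s)$ counts the useful packets that have arrived over link $j$ by time $s$, and $Z_0\equiv\infty$.

We show by induction on $j$ that at most $Z_j(s)$ packets suffice to meet all chains along the first $j$ links that end by time $s$. If every packet that has arrived over link $j$ by time $s$ is useful, take these packets. This is always the case for $j=1$. Otherwise, let $s'$ be the start time of the last one that is not useful. Take the $Z_j(s)-Z_j(s')$ packets that follow it on link $j$. Every remaining chain has crossed link $j-1$ by time $s'$. By induction, these chains are met by at most $Z_{j-1}(s')\le Z_j(s')$ packets. This proves the claim, and hence $C(I)\le Z_n(T)$.

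Whether a packet is useful is known before its delay is drawn. We may therefore draw the array $(S_{\ell,j})$ in advance and give the $\ell$-th useful packet on link $j$ the delay $S_{\ell,j}$, without changing the law of the execution. This packet starts only after the $(\ell-1)$-st useful packet on link $j$ and the $\ell$-th on link $j-1$ have arrived. By Eq. (2), it arrives no earlier than $D_{\ell,j}$. Thus $Z_n(T)\ge k$ implies $T\ge D_{k,n}$. ∎

### C. A Structural Inequality

We next determine how much capacity a correct algorithm needs. This subsection makes no assumption on the delays. We begin with the algebraic part.

**Lemma 2.** *Let $q\ge2$, and let $A(w)$ be a matrix of Laurent polynomials over $\mathbb F$ with $M\times M$ blocks $A_{st}$, $1\le s,t\le q$. Suppose that every exponent in $A_{st}$ is congruent to $s-t$ modulo $q$, and that $A_{st}(1)$ is the identity. Let $r$ be the rank of $A$ over $\mathbb F(w)$. Let $e_+$ and $e_-$ be the largest and smallest exponents that occur in the $r\times r$ minors of $A$. Then $r\ge M$ and*

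$$
e_+-e_-\ \ge\ qM+(q-2)r. \tag{3}
$$

*Proof.* Extending the field changes none of these quantities, so we assume that $\mathbb F$ is algebraically closed.

1) *A common factor.* We have $r\ge\operatorname{rank}A(1)=M$. The hypotheses give $A=E+(w^q-1)F$, where $E_{st}=w^{s-t}\,\mathrm{Id}$ and $F$ has Laurent polynomial entries. The matrix $E$ has rank $M$. When an $r\times r$ minor of $A$ is expanded by multilinearity in its columns, all terms with more than $M$ columns from $E$ vanish. Hence every such minor is divisible by $(w^q-1)^{r-M}$.

2) *Minimal bases.* Consider the polynomial matrices whose columns form a basis of the column space of $A$ over $\mathbb F(w)$. Choose one, $P=(P_1,\ldots,P_r)$, for which the sum $p=\sum_jp_j$ of the column degrees is smallest.

For every $\zeta\in\mathbb F$, the matrix $P(\zeta)$ has rank $r$. Indeed, suppose $P(\zeta)\xi=0$ with $\xi\ne0$, and let $P_i$ have the largest degree among the columns with $\xi_i\neq0$. Replacing $P_i$ by $P(w)\xi/(w-\zeta)$ would lower $p$.

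The leading coefficient vectors of the columns are also independent. Given a dependence $\xi$, choose $i$ in the same way. Replacing $P_i$ by $\sum_j\xi_jw^{p_i-p_j}P_j$ would again lower $p$.

Consequently, some $r\times r$ minor of $P$ has degree $p$, and for each $\zeta$ some $r\times r$ minor is nonzero at $\zeta$. Choose a matrix $Q$ with degree sum $p'$ in the same way for the row space of $A$.

3) *The bases have large degree.* Suppose a constant row vector $\xi=(\xi_1,\ldots,\xi_q)$, with blocks of length $M$, satisfies $\xi P=0$. Then $\xi A=0$, and so $\sum_s\xi_sA_{s1}(w)=0$. The summands have their exponents in different residue classes, so each of them vanishes. Setting $w=1$ gives $\xi=0$.

The $p+r$ coefficient vectors of the columns of $P$ therefore span $\mathbb F^{qM}$. This gives $p\ge qM-r$, and likewise $p'\ge qM-r$.

4) *Adding the degrees.* Write $A=PRQ$, where $R$ is invertible over $\mathbb F(w)$, and let $\Delta=\det R$. The $r\times r$ minors of $A$ are exactly the products of a maximal minor of $P$, the factor $\Delta$, and a maximal minor of $Q$. By Steps 1 and 2, $\Delta/(w^q-1)^{r-M}$ has no pole at any $\zeta\ne0$. It is thus a nonzero Laurent polynomial, and the extreme exponents $f_+$ and $f_-$ of $\Delta$ satisfy $f_+-f_-\ge q(r-M)$.

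Choosing minors of $P$ and $Q$ of degrees $p$ and $p'$ gives $e_+\ge f_++p+p'$. Choosing minors that are nonzero at $0$ gives $e_-\le f_-$. Hence

$$
e_+-e_-\ge q(r-M)+2(qM-r)=qM+(q-2)r. \qquad\blacksquare
$$

Now select $q\ge2$ distinct workers $v_1,\ldots,v_q$ in clockwise order, with indices modulo $q$. We call them *checkpoints*. They divide the ring into $q$ *segments*.

**Proposition 1 (Route Capacities of Linear AllReduce).** *Let $a,b\ge1$ be integers with $a+b\le q$. Let $I_s^+$ be the clockwise route from $v_s$ to $v_{s+a}$, and $I_s^-$ the counterclockwise route from $v_s$ to $v_{s-b}$. If $d=1$, set $C(I_s^-)=0$. Every schedule of a linear AllReduce algorithm satisfies*

$$
\sum_{s=1}^q\big(C(I_s^+)+C(I_s^-)\big)\ \ge\ (2q-a-b)\,m. \tag{4}
$$

*Proof.* Let $M=mB$, and set the tensors of all workers other than the checkpoints to zero.

1) *The transfer matrix.* Form a directed graph whose vertices are the symbols of all packets and the input and output symbols of the checkpoints. Its edges carry the coefficients of the linear maps used by the workers. The graph is acyclic because delays are positive.

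In each segment, mark one pair of adjacent workers. Give a packet symbol the factor $w$ if it crosses a marked pair clockwise, and $w^{-1}$ if it crosses counterclockwise. The weight of a path is the product of its coefficients and factors. Let $A_{st}(w)$ be the matrix of summed path weights from the inputs at $v_t$ to the outputs at $v_s$.

The exponent of such a path is the net number of segments that it travels clockwise, which is congruent to $s-t$ modulo $q$. Correctness of the algorithm gives $A_{st}(1)=\mathrm{Id}$. Hence Lemma 2 applies.

2) *Disjoint trajectories.* By the Lindström–Gessel–Viennot lemma [14], an $r\times r$ minor of the path matrix of an acyclic graph is a signed sum of the weights of families of $r$ vertex-disjoint paths. There is thus one such family with total exponent $e_+$, and one with total exponent $e_-$.

3) *Counting chains.* Consider a path of the first family that starts at $v_t$ and has exponent $e\ge a$. Unroll the ring onto the integers, so that the path ends at $v_{t+e}$. Keep only the packets by which the path first reaches each position up to $v_{t+e}$. These packets contain a chain along $I_s^+$ for each $s=t,\ldots,t+e-a$. The family therefore yields at least $e_+-r(a-1)$ chains.

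Chains obtained for the same $s$ modulo $q$ use different symbols, because the paths are disjoint and $a<q$. At most $B$ of them share any one packet, so there are at most $B\,C(I_s^+)$ of them. The mirror argument applies to the second family, and we obtain

$$
B\sum_sC(I_s^+)\ge e_+-r(a-1),\qquad B\sum_sC(I_s^-)\ge -e_--r(b-1).
$$

By Eq. (3), the right-hand sides add up to at least $qM+(q-a-b)r$. Since $r\ge M$ and $a+b\le q$, this is at least $(2q-a-b)M$. ∎

Take $q=N$. For $a=b=1$, Eq. (4) is the bandwidth bound of $2(N-1)m$ packets. For $d=1$ and $a=N-1$, it is the cut-set bound summed over all sources. Ring AllReduce with unit delays has $C(I_s^+)=2N-1-a$, so it meets Eq. (4) with equality for $b=1$ and every $a$. Under random delays, an intermediate value of $a$ often gives the strongest constraint.

## IV. Analysis of Optimal Completion Times

Throughout this section we let $N\to\infty$ under the following condition.

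**Assumption A.** Constants $c\ge0$ and $\delta>0$ are fixed, as is a finite set of positive rates with minimum $\mu_{\min}$. Every $\mu_i$ belongs to this set, at least $\delta N$ workers have rate $\mu_{\min}$, and $\delta N\le m\le N/\delta$.

The order of the workers is arbitrary. Implied constants depend only on $c$, $\delta$, and the set of rates.

### A. The Operating Point

Define $u_i(z)=\big(z/(\mu_i-z)\big)^2$ and $U=\sum_iu_i$.

**Lemma 3.** *The minimum in Eq. (1) is attained at a point $z$ that stays bounded away from $0$ and $\mu_{\min}$. At this point*

$$
U\ge m,\qquad L\ge m\tau,\qquad T^\ast=m\tau+L, \tag{5}
$$

*and at least one of the two inequalities is an equality. If $m\ge N$, then $L=m\tau$, and $U>m$ unless $m=N$ and all rates are equal.*

*Proof.* Both $U-m$ and $L-m\tau$ increase strictly with $z$. By Assumption A, both are negative on a fixed interval next to $0$ and positive on a fixed interval next to $\mu_{\min}$. Denote their zeros by $z_1$ and $z_2$.

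Below $z_2$, the objective is the decreasing function $2m\tau$. Above $z_2$, it is $m\tau+L$, whose derivative is $(U-m)/z^2$. The minimizer is therefore $\max\{z_1,z_2\}$, which proves the first claims.

If $m\ge N$, then at $z_2$ we have $\sum_i\sqrt{u_i}=m+(m-N)cz_2\ge m$. The Cauchy–Schwarz inequality gives $U\ge m^2/N\ge m$, so that $z_2\ge z_1$. Equality $U=m$ requires $m=N$ and equal rates. ∎

From now on, all quantities are evaluated at the minimizer. The broadcast time $\min_z\{m\tau+L\}$ is attained only at $z_1$, so it falls short of $T^\ast$ exactly when $U>m$.

Put $V_i=u_i\tau+W_i$. For a route $I$, write $u(I)$, $W(I)$, and $V(I)$ for the corresponding sums over its senders.

**Lemma 4.** *The following hold uniformly over routes $I$.*

*(i) For $k=O(N)$, with probability at least $1-N^{-3}$,*
$$G(k,I)\le k\tau+W(I)+O\big(\sqrt{N\log N}\big).$$

*(ii) For every $\varepsilon>0$,* $\ \Pr\big(G(\lceil u(I)\rceil,I)\le V(I)-\varepsilon N\big)\to0$.

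*Proof.* The constant $c$ adds the same amount to both sides of each inequality, up to $O(1)$. We may therefore take $c=0$.

(i) Feed the queues with a Poisson stream of rate $z$, and consider $k$ consecutive customers in equilibrium. The time from the arrival of the first to the departure of the last is at least $G(k,I)$. It consists of $k-1$ interarrival times and the sojourn times of the last customer. Each of these two parts is a sum of $O(N)$ independent exponentials with bounded means. Their expectations are $(k-1)\tau$ and $W(I)$, and Bernstein's inequality gives the claim.

(ii) Let $n_\mu$ be the number of senders in $I$ with rate $\mu$. By compactness, it suffices to consider sequences along which $z$ and all $n_\mu/N$ converge. By interchangeability, we may group the senders by rate. Assign

$$
k_\mu=\big\lfloor n_\mu z^2/(\mu-z)^2\big\rfloor
$$

customers to the group with rate $\mu$. These numbers add up to at most $u(I)$. Concatenating lattice paths shows that $G(\lceil u(I)\rceil,I)$ is at least the sum of the passage times of the groups. Discarding groups with $n_\mu/N\to0$ and applying the limit shape, this sum is, up to $o(N)$ in probability,

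$$
\sum_\mu\frac{(\sqrt{k_\mu}+\sqrt{n_\mu})^2}{\mu}=\sum_\mu\frac{n_\mu\,\mu}{(\mu-z)^2}+o(N)=V(I)+o(N). \qquad\blacksquare
$$

### B. The Lower Bound

**Proposition 2 (Lower Bound for Linear Algorithms).** *Under Assumption A, for $d\in\{1,2\}$ and every $\varepsilon>0$,*

$$
\Pr\big(T\le T^\ast/d-\varepsilon N\big)\longrightarrow0
$$

*uniformly over all linear AllReduce algorithms, fields, and packet sizes.*

*Proof.*

1) *The length of the routes.* Let $V=\sum_iV_i=U\tau+L$ and $\lambda=2m/(m+U)$. By Lemma 3, $V=O(N)$, and $\lambda\in(0,1]$ is bounded away from zero. Moreover, $\lambda=1$ or $L=m\tau$. In either case,

$$
\lambda U=(2-\lambda)m,\qquad \lambda V=(2-\lambda)m\tau+\lambda L=T^\ast. \tag{6}
$$

Fix $q$ so large that $2V/q\le\varepsilon N/4$ and $a:=\lfloor(\lambda q-1)/d\rfloor\ge1$. Let $b=1$ if $d=1$, and $b=a$ if $d=2$. Then

$$
a+b\le da+1\le\lambda q\le q.
$$

2) *The checkpoints.* Since the $V_i$ are bounded, we can place $q$ checkpoints so that the $V_i$ add up to $V/q+O(1)$ on each segment. Consider the $dq$ routes of Proposition 1. Each spans $a\ge\lambda q/d-2$ segments. By Eq. (6), for large $N$ each satisfies

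$$
V(I)\ \ge\ aV/q-O(q)\ \ge\ T^\ast/d-\varepsilon N/2. \tag{7}
$$

3) *One route has large capacity.* Every worker is a sender on exactly $da$ of these routes, so $\sum_Iu(I)=daU$. On the other hand, Eqs. (4) and (6) give

$$
\sum_IC(I)\ \ge\ (2-\lambda)qm\ =\ \lambda qU\ >\ daU.
$$

In every execution, some route therefore has $C(I)\ge\lceil u(I)\rceil$. By Lemma 1 and Eq. (7),

$$
\Pr\big(T\le T^\ast/d-\varepsilon N\big)\le\sum_I\Pr\big(G(\lceil u(I)\rceil,I)\le V(I)-\varepsilon N/2\big).
$$

The sum has $dq$ terms, each of which tends to zero by Lemma 4(ii). ∎

### C. A Matching Algorithm

We modify Ring AllReduce in two ways. First, the algorithm circulates

$$
K=\lceil L/\tau\rceil\ \ge\ m
$$

chunks of one packet each. Every worker applies the same linear code to its $m$ packets, chosen so that any $m$ of the $K$ chunks determine the tensor. If $K=m$, the code is the identity. Otherwise we use a Reed–Solomon code, which exists when $|\mathbb F|\ge K$.

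Second, the chunks are placed in proportion to the times $W_j$. Unroll the ring onto the integers, and define

$$
y(0)=0,\qquad y(j+1)-y(j)=KW_j/L,\qquad \rho_k=\min\{j: y(j)\ge k\}.
$$

We call $\rho_k$ the *root* of chunk $k$. Indices $k$ and $k+K$ denote the same chunk. Note that $\rho_{k+K}=\rho_k+N$ and $y(\rho_k)=k+O(1)$. Let $K^+=\lceil K/d\rceil$ and $K^-=K-K^+$, and define $m^+$ and $m^-$ in the same way.

*Scatter-Reduce phase.* The interval $(\rho_{k-K^+},\rho_{k+K^-}]$ contains each worker exactly once. Partial sums of chunk $k$ travel from its two ends to $\rho_k$.

*All-Gather phase.* The sum of chunk $k$ travels from $\rho_k$ to both ends of the interval $[\rho_{k-m^-},\rho_{k+m^+})$.

For large $N$, both intervals contain $\rho_k$. For $d=1$, all packets move clockwise.

Each link sends its Scatter-Reduce packets before its All-Gather packets. Within a phase, clockwise links send in decreasing order of $k$, and counterclockwise links in increasing order. A packet starts as soon as the preceding packet on its link has arrived and its own data are available. No global barrier is used. For identical workers with $m=N$ and $d=1$, this is the usual Ring AllReduce.

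**Proposition 3 (Achievability).** *Let Assumption A hold, let $d\in\{1,2\}$, and suppose that $K=m$ or $|\mathbb F|\ge K$. For large $N$ the algorithm is correct, and with probability $1-O(1/N)$,*

$$
T\le T^\ast/d+O\big(\sqrt{N\log N}\big).
$$

*If $m\ge N$, then $K=m$ and no coding is needed.*

*Proof.* The last statement follows from Lemma 3.

1) *Correctness.* Position $j$ lies in the All-Gather interval of chunk $k$ exactly when $k-m^-\le y(j)<k+m^+$. This holds for $m$ consecutive integers $k$, which are distinct modulo $K$. Every worker thus obtains $m$ coded chunks of $\sum_ix_i$ and can decode the sum.

2) *Separating the phases.* The order on each link is fixed, so inserting a barrier between the phases can only postpone arrivals. It therefore suffices to add the durations of the two phases, each run on its own. Within a phase, the two directions do not interact.

Consider the clockwise packets of one phase, and let $h=K^+$ or $h=m^+$ accordingly. Chunk $k$ is sent by the workers in an interval $[\alpha_k,\beta_k)$. The endpoints are nondecreasing in $k$ and satisfy

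$$
\beta_k-\alpha_k<N,\qquad y(\beta_{k'})-y(\alpha_k)=h-(k-k')+O(1). \tag{8}
$$

3) *Comparison with tandem queues.* Let $(k,j)$ be the packet of chunk $k$ sent at position $j$. It waits only for $(k,j-1)$ and $(k+1,j)$, when these exist. The dependencies are acyclic, since $y(j)-k$ increases along them. The duration of the phase is hence the largest total delay along a path that repeatedly increases $j$ or decreases $k$.

A path from chunk $k$ to chunk $k'\le k$ stays on the route $I=[\alpha_k,\beta_{k'})$. This route has fewer than $N$ links, so different index pairs on it denote different packets, with independent delays. The largest delay of such a path is therefore stochastically at most $G(k-k'+1,I)$. Since $L/K\le\tau$, Eq. (8) gives

$$
(k-k'+1)\tau+W(I)\le h\tau+O(1).
$$

By periodicity, only $O(N^2)$ pairs $(k,k')$ need to be considered. Lemma 4(i) and a union bound show that the duration is at most $h\tau+O(\sqrt{N\log N})$ with probability $1-O(1/N)$.

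The counterclockwise packets obey the same bound with $h=K^-$ or $h=m^-$. The proof is completed by noting that $(K^++m^+)\tau=(L+m\tau)/d+O(1)$. ∎

Propositions 2 and 3 together establish that the optimum is $T^\ast/d+o(N)$.

### D. Homogeneous Workers and Stragglers

We now evaluate $T^\ast$ for the delay models of [1].

**Corollary 1.** *For identical shifted-exponential delays with mean $1$ and standard deviation $\sigma\in(0,1]$,*

$$
T^\ast=\begin{cases}m+N+2\sigma\sqrt{mN}, & m\le N,\\[2pt] m+N+\sqrt{(m-N)^2+4\sigma^2mN}, & m\ge N.\end{cases}
$$

*Proof.* Here $c=1-\sigma$ and $\mu=1/\sigma$. With $\kappa=z/(\mu-z)$, we have $m\tau=m(1+\sigma/\kappa)$, $L=N(1+\sigma\kappa)$, and $U=N\kappa^2$. For $m\le N$, the choice $\kappa=\sqrt{m/N}$ gives $U=m$ and $L\ge m\tau$, so it is the minimizer. For $m\ge N$, Lemma 3 gives $L=m\tau$. Then $(L-m)(L-N)=\sigma^2mN$ with $L>m$, and $T^\ast=2L$. ∎

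For exponential delays, the two cases become $(\sqrt m+\sqrt N)^2$ and $2(m+N)$. When $m<N$, the algorithm circulates $\lceil\sqrt{mN}\,\rceil$ coded chunks, spending idle link time to shorten their journeys. When $m>N$, the fraction $N/(m+N)$ of link time that the uncoded algorithm asymptotically leaves idle cannot be turned into a first-order gain.

**Corollary 2.** *Let Assumption A hold with $c=0$ and $m\ge N$. Then*

$$
T^\ast=(1+o(1))\,\frac{2m}{\theta^\ast(m)},
$$

*where $\theta^\ast(m)$ is the throughput of the closed cyclic network with rates $\mu_i$ and $m$ tokens.*

*Proof.* By Lemma 3, $T^\ast=2m/z$, where $\sum_iz/(\mu_i-z)=m$. Let $Y$ be a sum of independent geometric variables with $\Pr(Y_i=n)\propto(z/\mu_i)^n$ for $n\ge0$. Then $\mathbb E[Y]=m$. The product-form solution [15] gives

$$
\theta^\ast(m)=z\,\frac{\Pr(Y=m-1)}{\Pr(Y=m)}.
$$

The parameters $z/\mu_i$ stay in a compact subset of $(0,1)$, so the ratio tends to one by the local central limit theorem. ∎

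For $m=N$, this agrees with the estimate in [1]. As an example, let $d=1$ and $m=N$, let a tenth of the workers have rate $0.1$, and let the others have rate $1$. The broadcast time is about $18.3N$, and a straggler needs about $20N$ to send $2N$ packets. The optimal completion time is about $22.2N$, for every placement of the stragglers.

## V. Entropy Analysis of Nonlinear Algorithms

We have not proved Proposition 1 for nonlinear codes over a finite alphabet. For identical exponential delays on a unidirectional ring, the cut-and-paste argument of communication complexity recovers most of the lower bound.

**Proposition 4 (Arbitrary Codes).** *Let Assumption A hold with $d=1$, $c=0$, and all $\mu_i=1$, and let $\mathbb F$ be finite. For each fixed integer $q\ge1$ and $\varepsilon>0$, every AllReduce algorithm, linear or not, satisfies*

$$
T\ \ge\ \frac1q\Big(\sqrt N+\sqrt{(2q-1)m}\Big)^2-\varepsilon N
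$$

*with probability tending to one. For a suitable $q$, the leading term is at least $0.98\,T^\ast$. It equals $T^\ast$ if $m\le N$ or if $m/N$ is an odd integer.*

*Proof.* Place $q$ checkpoints at distances $N/q+O(1)$, and fix the schedule. Give the checkpoints independent uniform tensors, and give all other workers the zero tensor. Let $I_s$ be the route from $v_s$ to the predecessor of $v_{s+1}$, and let $Y_s$ list the packets on its last link. We measure the entropy $H$ in packets.

The contents of any set of packets that meets all chains along $I_s$ determine $Y_s$. Hence $H(Y_s)\le C(I_s)$. Also, $Y_s$ determines the sum $\Sigma$, because its receiver has no other information.

The lists $Y_1,\ldots,Y_q$ together determine all tensors. To see this, suppose two inputs produce the same lists, and replace the tensor at $v_s$ in the first input by that in the second. Each packet of a list $Y_t$ is a function of the tensor at $v_t$ and of earlier packets of $Y_{t-1}$. By induction over time, the lists remain unchanged. So does the sum, and the two tensors at $v_s$ must agree. It follows that

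$$
\sum_sC(I_s)\ \ge\ qm+\sum_sH(Y_s\mid\Sigma)\ \ge\ qm+H(Y_1,\ldots,Y_q\mid\Sigma)=(2q-1)m.
$$

Some route of $N/q+O(1)$ links thus has capacity at least $(2-1/q)m$. Lemma 1 and the limit shape give the stated bound.

For $m\le N$, take $q=1$. For $m\ge N$, the ratio of the leading term to $T^\ast=2(m+N)$ is $\cos^2(\phi-\phi_q)$, where $\tan\phi=\sqrt{m/N}$ and $\tan\phi_q=\sqrt{2q-1}$. It equals one if $m=(2q-1)N$. The angles $\phi_q$ increase from $\pi/4$ toward $\pi/2$ in steps of at most $\pi/12$. Some $q$ therefore gives a ratio of at least $\cos^2(\pi/24)>0.98$. ∎

## VI. Conclusions

Under Assumption A, we determined the leading-order completion time of the best exact linear AllReduce algorithm on unidirectional and bidirectional rings. The lower bound follows from the long disjoint trajectories that every such algorithm contains. For $m\ge N$, neither linear coding nor adaptive scheduling improves at first order on an uncoded ring algorithm with suitably placed chunks. For smaller tensors, the same algorithm is optimal once enough coded chunks are added.

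For nonlinear codes over finite alphabets, we obtained a bound only for identical exponential delays and one direction, where the remaining gap is below two percent. Rings with a vanishing fraction of stragglers, and workers whose two directions share one transmitter, are not covered. Proposition 1 does not depend on the delays and remains available in both settings.
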